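# The Cost of Active Set Correction in Convex ℓ₁-Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the corrective cycle of orthant-based Newton methods, which fixes at zero all variables that move against their predicted signs and then solves the Newton system again. We ask how much of the decrease in the quadratic model survives this process, in terms of the condition number κ and the number n of free variables. The corrected step always attains the ISTA reference decrease if κ ≤ 4, and the constant 4 is sharp. For fixed n, the worst surviving fraction has order $\kappa^{-\lfloor n/2\rfloor}$. For fixed κ there is a phase transition: below a critical value $\kappa_*$ the fraction is bounded away from zero in all dimensions, and above $\kappa_*$ it can be exponentially small in n. We characterize $\kappa_*$ by an extremal problem for analytic functions and prove that $16.4<\kappa_*<17.3$.

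*AMS Subject Classification:* 65K05; 90C20; 90C25

## 1. Introduction

Orthant-based methods [1, 3, 9] are a standard class of second-order methods for the problem

$$\min_x\ \phi(x)=f(x)+\mu\|x\|_1, \tag{1}$$

where $f$ is smooth and convex and $\mu>0$. They release some of the zero variables, predict their signs from the gradient, and compute a Newton step. This step may contradict the prediction.

The method OBA of Keskar, Nocedal, Öztoprak and Wächter [9] responds with a *corrective cycle*, an idea due to Byrd, Chin, Nocedal and Öztoprak [3]. The offending variables are fixed at zero and the step is recomputed, until all remaining predictions hold. The convergence proof in [9] takes no credit for this step. It rests on a safeguard that compares the trial point with a step of the iterative soft-thresholding algorithm (ISTA) [5], although that safeguard was never activated in the reported experiments.

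In this paper we ask what the corrective cycle guarantees by itself. Every correction gives up part of the decrease in the quadratic model, and a discarded variable is not reconsidered within the cycle. If the Hessian has condition number κ, one correction retains at least the Kantorovich fraction $4\kappa/(\kappa+1)^2$ of the decrease. The question is whether such losses compound. We obtain three answers.

1. If κ ≤ 4, the final step attains the ISTA reference decrease, whatever the length of the cycle. For every κ > 4 this can fail with three variables.
2. Losses compound only through corrections that discard at least two variables. With n variables, the worst retained fraction has order $\kappa^{-\lfloor n/2\rfloor}$ as κ → ∞.
3. There is a constant $\kappa_*\in(16.4,\,17.3)$ such that the worst retained fraction has a positive dimension-free lower bound for $\kappa<\kappa_*$, and decays exponentially in n for $\kappa>\kappa_*$.

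Earlier work on related procedures has different aims. Hungerländer and Rendl [8] use the same loop to reach feasibility in bound-constrained quadratic programming. They prove finite termination of a method built around it, extending that of Kunisch and Rendl [11]. Kosachev [10] studies when deleting a minimum coordinate, on a simplex, leads to the exact optimum. The methods of Lawson and Hanson [12] and of Chen, Curtis and Robinson [4] obtain descent by other means, namely ratio tests and reduced proximal gradient steps. We know of no previous bound on the decrease retained by the corrective cycle.

Our approach is in the spirit of performance estimation [6], and our examples use an interpolation theorem of Bousselmi, Hendrickx and Glineur [2]. The passage from exponentially weighted sequences to functions on the unit circle is familiar from control-theoretic analyses of first-order methods [13].

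The paper has five sections. Section 2 defines the cycle, Section 3 compares it with the ISTA step, and Section 4 describes the worst-case loss. Section 5 contains final remarks. The proofs are given in the appendices.

## 2. The Corrective Cycle

Let $x$ be an iterate and let $g$ be the minimum norm subgradient of φ at $x$. A variable is a *candidate* if $x_i=0$ and $g_i\ne0$. OBA releases a subset $U$ of the candidates and predicts that each will take the sign of $-g_i$. The nonzero variables are also free, but the cycle does not test their signs.

Number the free variables $1,\dots,n$. Let $H$ and $b$ be the restrictions of $\nabla^2f(x)$ and $-g$ to these variables. After changing signs of coordinates, we have $b_i>0$ for $i\in U$, and the model is

$$\psi(d)=-b^Td+\tfrac12d^THd .$$

An *instance* is a triple $(H,b,U)$ with $H$ symmetric positive definite, $b\neq0$, and $b_i>0$ on $U$. As in the formal statement of the method in [9], subproblems are solved exactly.

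> **Algorithm 1** Corrective Cycle
>
> 1. Set $S_0=\{1,\dots,n\}$ and $j=0$.
> 2. Let $d^j$ minimize ψ over the vectors supported on $S_j$.
> 3. Set $N_j=\{i\in U\cap S_j: d^j_i\le0\}$.
> 4. If $N_j=\emptyset$, set $r=j$ and return $d^r$.
> 5. Set $S_{j+1}=S_j\setminus N_j$, increase $j$ by one, and go to step 2.

Thus $r$ is the number of corrections. We measure the decrease by

$$E_j=b^Td^j=-2\psi(d^j).$$

Let $\rho_n(\kappa)$ be the infimum of $E_r/E_0$ over all instances with at most n variables and condition number at most κ. We write

$$C=C(\kappa)=\frac{\kappa+1}{2\sqrt\kappa},$$

so that $C^{-2}$ is the Kantorovich fraction.

All our examples have $U=S_0$. Such an instance occurs in the first iteration of OBA, started at the origin, for

$$f(x)=\tfrac12x^THx-(b+\mu\mathbf 1)^Tx. \tag{2}$$

OBA initially releases at most a fixed fraction of the variables. To have it release all n candidates, append $O(n)$ decoupled variables with terms $\frac12\lambda_{\max}(H)x_i^2$.

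The examples do not depend on ties in step 3. With the sets $S_j$ held fixed, the linear map

$$b\mapsto(d^0_{N_0},\dots,d^{r-1}_{N_{r-1}},d^r_{S_r})$$

is injective, because a zero image forces $d^0=\dots=d^r=0$. It is therefore onto, and an arbitrarily small change in $b$ makes every sign test strict without changing the sets $S_j$.

## 3. Comparison with the ISTA Step

Given a Lipschitz constant $L$ for ∇f, the safeguard in [9] accepts a trial point if its objective value is at most

$$\Gamma=\min_y\Big\{f(x)+\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|^2+\mu\|y\|_1\Big\}.$$

The subgradient inequality gives $\Gamma\ge\phi(x)-\|g\|^2/(2L)$, with equality when $x=0$. We therefore compare $E_r$ with the reference value $\|b\|^2/L$. The following result is proved in Appendix A.

**Theorem 3.1.** *Every instance with condition number at most 4 satisfies*

$$E_r\ \ge\ \frac{\|b\|^2}{\lambda_{\max}(H)} . \tag{3}$$

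*For every κ > 4, there is an instance with three variables and condition number κ for which (3) is false.*

Suppose that $f$ is quadratic with condition number at most 4. Consider an iteration in which all candidates are released and no nonzero variable crosses zero along the step. Then

$$\phi(x+d^r)=\phi(x)-\tfrac12E_r\le\Gamma,$$

so the safeguard is inactive. For any κ > 4, the example in the theorem, inserted in (2) with $L=\lambda_{\max}(H)$, activates the safeguard in the first iteration.

## 4. Worst-Case Loss

The right-hand side of (3) always lies between $E_0/\kappa$ and $E_0$. Theorem 3.1 therefore gives $\rho_n(\kappa)\ge1/\kappa$ for κ ≤ 4. It also follows that a ratio $E_r/E_0$ far below $1/\kappa$ cannot be blamed on the sign constraints, since the step $b/\lambda_{\max}(H)$ satisfies them and attains the reference decrease.

### 4.1 Dependence on the Dimension

A run of corrections that each discard one variable, together with the correction preceding the run, costs at most one Kantorovich factor. Corrections that discard two variables can each cost a factor of order κ.

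**Theorem 4.1.** *Let κ > 1.*

*(a) For an instance with condition number at most κ, let $m=1+\#\{j: 1\le j<r,\ |N_j|\ge2\}$. Then $E_r\ge C^{-2m}E_0$.*

*(b) For every $n\ge2$,*

$$\Big(\frac1C\Big)^{2\lfloor n/2\rfloor}\ \le\ \rho_n(\kappa)\ \le\ \Big(\frac2{C-1}\Big)^{2\lfloor n/2\rfloor}.$$

*In particular, $\rho_n(\kappa)=\Theta(\kappa^{-\lfloor n/2\rfloor})$ for fixed n as κ → ∞.*

### 4.2 The Critical Condition Number

The upper bound above is informative only when $C>3$, that is, when κ exceeds about 34. To locate the onset of exponential loss, we describe cycles that repeat the same pattern at every correction.

All functions below have real Taylor coefficients and are analytic in a neighborhood of the closed unit disc. Let $0<q<1$. A pair $(h,k)$ is *q-admissible* if

$$\frac{h(z)}{1-qz}=\sum_{t\ge0}f_tz^t\quad\text{with } f_0\le0 \text{ and } f_t>0\ (t\ge1),\qquad\text{and}\qquad k(q)>0. \tag{4}$$

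A pair represents one kind of variable. Up to a positive factor, $f_t$ is its value $t$ corrections before it is discarded, and $k(q)$ is its entry in $b$.

The *level* of a finite family of pairs $(h_\alpha,k_\alpha)$ is

$$\max_{|z|=1}\ \frac12\sum_\alpha\big(|h_\alpha(z)|^2+|k_\alpha(z)|^2\big).$$

A *profile with ratio q* is a finite family of q-admissible pairs such that $\sum_\alpha h_\alpha k_\alpha\equiv1$. Let $C_*$ be the infimum of the levels of all profiles, over all ratios $q\in(0,1)$. Define $\kappa_*\geq 1$ by $C(\kappa_*)=C_*$.

**Theorem 4.2.**

*(a) If $1\le\kappa<\kappa_*$, then $\inf_n\rho_n(\kappa)>0$.*

*(b) If $\kappa>\kappa_*$, there are $A>0$ and $\theta\in(0,1)$ such that $\rho_n(\kappa)\le A\theta^n$ for all n.*

*(c) We have $2.15\le C_*\le2.197$, and consequently $16.4<\kappa_*<17.3$.*

Parts (a) and (b) are proved in Appendix B, and part (c) in Appendix C. By (2), there are quadratic problems with condition number at most 17.3 on which the first corrected Newton step achieves an exponentially small fraction of the decrease of one ISTA step. For condition number at most 16.4, the cycle keeps a fixed fraction of the Newton decrease in every dimension.

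## 5. Final Remarks

We have shown that the corrective cycle has three regimes. Up to condition number 4, it attains the ISTA reference decrease. Between 4 and $\kappa_*$, it can fall short, but only by a factor independent of the dimension. Beyond $\kappa_*$, it can fall short by an exponential factor, so the safeguard of [9] can matter even on well-conditioned quadratics.

The results concern one cycle with exact subspace solves. They do not cover truncated conjugate gradient solves or the projected line search that follows the cycle. We have not found a closed form for $\kappa_*$, determined the behavior at $\kappa=\kappa_*$, or obtained a useful explicit constant in Theorem 4.2(a) for κ > 4.

## Appendix A. Analysis of the Decrease

For $0\le j<r$, set

$$w^j=d^j-d^{j+1},\qquad v^j=Hw^j,\qquad\Delta_j=E_j-E_{j+1}.$$

The vector $Hd^j$ agrees with $b$ on $S_j$. Hence $(d^j)^THd^l=E_{\max(j,l)}$, and

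$$(w^j)^Tv^l=\delta_{jl}\Delta_j,\qquad b^Tw^j=(d^0)^Tv^j=\Delta_j\ge0. \tag{A1}$$

Moreover, $w^j$ is supported on $S_j$ and $v^j$ vanishes on $S_{j+1}$. For $i\in N_s$ we therefore have

$$w^j_i=0\ \ (j>s),\qquad w^s_i=d^s_i\le0,\qquad v^j_i=0\ \text{ and }\ d^j_i>0\ \ (j<s). \tag{A2}$$

**Proof of Theorem 3.1.** Scale $H$ so that $\lambda_{\max}(H)=1$. Choose unit vectors $\xi_0,\dots,\xi_r\in\mathbb R^{r+1}$ with $\langle\xi_j,\xi_l\rangle=2^{-|j-l|}$. For example, in an orthonormal basis, take $\xi_0=\mathbf e_0$ and $\xi_{j+1}=\frac12\xi_j+\frac{\sqrt3}2\mathbf e_{j+1}$.

For each variable $i$, define

$$u_i=d^0_i\xi_0-\sum_{j<r}w^j_i\xi_{j+1},\qquad p_i=\sum_{j<r}v^j_i\xi_{j+1},\qquad y_i=b_i\xi_0-p_i,\qquad z_i=b_i\xi_0-u_i .$$

Then $y_i=\sum_lH_{il}u_l$. Since $(I-H)(I-4H)\preceq0$, we have $\sum_i\langle u_i-y_i,u_i-4y_i\rangle\le0$. Equivalently,

$$\sum_i\big(\|z_i\|^2+4\|p_i\|^2-5\langle z_i,p_i\rangle\big)\le3\sum_ib_i\langle\xi_0,p_i-z_i\rangle . \tag{A3}$$

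By (A1),

$$\sum_i\langle u_i,p_i\rangle=\sum_{j<r}(2^{-j-1}-1)\Delta_j,\qquad\sum_ib_i\langle\xi_0,u_i\rangle=E_0-\sum_{j<r}2^{-j-1}\Delta_j .$$

These two quantities add up to $E_r$. We also have the identity

$$b_i\langle\xi_0,p_i-z_i\rangle-\langle z_i,p_i\rangle=\langle u_i,p_i\rangle+b_i\langle\xi_0,u_i\rangle-b_i^2 .$$

Summing it over $i$ and substituting in (A3) gives

$$3\big(E_r-\|b\|^2\big)\ \ge\ \sum_i\Phi_i,\qquad\Phi_i=\|z_i\|^2+4\|p_i\|^2-8\langle z_i,p_i\rangle .$$

We show that each $\Phi_i$ is nonnegative.

*Case 1: $i\in S_r$.* Here $p_i=0$, so $\Phi_i\ge0$.

*Case 2: $i\in N_s$.* By (A2), $z_i$ lies in the span of $\xi_0,\dots,\xi_{s+1}$, and $p_i$ lies in the span of $\xi_{s+1},\dots,\xi_r$. The form of the Gram matrix then gives $\langle z_i,p_i\rangle=\langle z_i,\xi_{s+1}\rangle\langle\xi_{s+1},p_i\rangle$. Completing the square,

$$\Phi_i\ge\|z_i\|^2-4\langle z_i,\xi_{s+1}\rangle^2 .$$

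Put $d=d^s_i\le0$ and write $z_i=z'+d\,\xi_{s+1}$, where $z'=(b_i-d^0_i)\xi_0+\sum_{j<s}w^j_i\xi_{j+1}$. Let $c=\langle z',\xi_s\rangle$. Then $\|z'\|\ge|c|$ and $\langle z',\xi_{s+1}\rangle=c/2$, so

$$\Phi_i\ge c^2+cd+d^2-(c+2d)^2=-3d(c+d).$$

Summation by parts and (A2) give

$$c+d=2^{-s}b_i+\sum_{j<s}2^{j-s}d^j_i>0 .$$

Thus $\Phi_i\ge0$, which proves (3).

Now let κ > 4. For small $\epsilon>0$, put $a=(\kappa-2-\epsilon^2)^{1/2}$ and

$$u=(a,1,-\epsilon)^T,\qquad H=I-\kappa^{-1}uu^T,\qquad b=(\epsilon,\,1,\,a+2/\epsilon)^T,\qquad U=\{1,2,3\}.$$

Since $\|u\|^2=\kappa-1$, the eigenvalues of $H$ are $1,1,1/\kappa$, and $H^{-1}=I+uu^T$. Since $u^Tb=-1$,

$$d^0=b-u=(\epsilon-a,\ 0,\ b_3+\epsilon)^T.$$

The first two variables are discarded, and the cycle stops with $E_1=b_3^2/(1-\epsilon^2/\kappa)$. As $\epsilon\to0$,

$$E_1-\|b\|^2=\frac{(2+a\epsilon)^2}{\kappa-\epsilon^2}-1-\epsilon^2\ \longrightarrow\ \frac4\kappa-1<0. \qquad\blacksquare$$

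The next lemma uses Wielandt's inequality [7, Section 7.4]. Writing $\|x\|_H^2=x^THx$, it states that if $H$ has condition number at most κ and $x^Ty=0$, then

$$(x^THy)^2\le(1-C^{-2})\,\|x\|_H^2\,\|y\|_H^2 .$$

**Lemma A.1.** *Let $0\le a<e\le r$, and suppose that $|N_j|=1$ for all $a<j<e$. Then $E_e\ge C^{-2}E_a$. In particular, $E_{j+1}\ge C^{-2}E_j>0$ for all $j<r$.*

*Proof.* Suppose that $N_j=\{i\}$ and $d^j_i=0$ for some $a<j<e$. Then $d^{j+1}=d^j$, so $j+1=e=r$, and we may replace $e$ by $e-1$. We can therefore assume that $d^j_i<0$ whenever $N_j=\{i\}$ and $a<j<e$.

Set $c_a=1$. For $a<j<e$ and $N_j=\{i\}$, define recursively

$$c_j=\frac1{|d^j_i|}\sum_{l=a}^{j-1}c_ld^l_i>0 .$$

The vector $u=\sum_{j=a}^{e-1}c_jd^j$ vanishes on $N_{a+1},\dots,N_{e-1}$. Hence $u=p+u'$, where $u'$ is supported on $S_e$, and $p$ equals $d^a$ on $N_a$ and is zero elsewhere. Note that $b^Tp\le0$. With $T=E_a-E_e$,

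$$p^THd^e=u^THd^e-b^Tu+b^Tp\le-\sum_{j=a}^{e-1}c_j(E_j-E_e)\le-T .$$

The vector $p'=p-w^a$ is supported on $S_{a+1}$, so $p^Tp'=0$. Since $v^a$ vanishes on $S_{a+1}$,

$$p^THp'=\|p'\|_H^2,\qquad\|p\|_H^2=\Delta_a+\|p'\|_H^2,\qquad p^THd^e=(p')^THd^e .$$

Wielandt's inequality for $p$ and $p'$ gives $\|p'\|_H^2\le(C^2-1)\Delta_a\le(C^2-1)T$. By the Cauchy–Schwarz inequality,

$$T^2\le\|p'\|_H^2E_e\le(C^2-1)TE_e .$$

Therefore $E_a=E_e+T\le C^2E_e$. ∎

**Proof of Theorem 4.1(a) and the lower bound in (b).** Assume $r\ge1$, since otherwise there is nothing to prove. Start a new group of corrections at $j=0$ and at every later $j$ with $|N_j|\ge2$. There are $m$ groups, and Lemma A.1 applies to each of them. This proves (a).

Since $E_r>0$, the set $S_r$ is nonempty. Counting $N_0$, the later sets of size at least two, and $S_r$, we get $n\ge1+2(m-1)+1$. Hence $m\le\lfloor n/2\rfloor$. ∎

## Appendix B. Profiles and Worst-Case Instances

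Throughout this appendix κ > 1. A symmetric matrix $H$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ satisfies

$$\|u\|^2+\|Hu\|^2\le2C\,u^*Hu\qquad(u\in\mathbb C^n). \tag{B1}$$

We use the following converse, which is [2, Theorem 3.3] with spectral bounds $\kappa^{\pm1/2}$.

> *If $X,Y\in\mathbb R^{n\times p}$, the matrix $X^TY$ is symmetric, and $X^TX+Y^TY\preceq2C\,X^TY$, then $Y=HX$ for some symmetric $H$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.*

The first lemma turns a profile into a family of instances.

**Lemma B.1.** *Suppose that a profile has m pairs, ratio q, and level at most $C(\kappa)$. For every $r\ge1$ there is an instance with $mr+1$ variables, $U=S_0$, and condition number at most κ, that makes exactly r corrections and has $E_r=q^{2r}E_0$.*

*Proof.* Let $h_{\alpha,t}$, $k_{\alpha,t}$ and $f_{\alpha,t}$ be the Taylor coefficients of $h_\alpha$, $k_\alpha$ and $h_\alpha/(1-qz)$, taken to be zero for $t<0$. In the space $\ell^2$ with coordinates $(\alpha,s)$, $s\ge0$, define for $l\ge0$

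$$W^l(\alpha,s)=h_{\alpha,s-l},\qquad V^l(\alpha,s)=k_{\alpha,l-s}.$$

The identity $\sum_\alpha h_\alpha k_\alpha=1$ says that $\langle W^j,V^l\rangle=\delta_{jl}$.

Let $(\tau_l)$ be real and absolutely summable, and put $\tau(z)=\sum_l\tau_lz^l$. The $(\alpha,s)$ entries of $\sum_l\tau_lW^l$ and $\sum_l\tau_lV^l$ are the coefficients of $z^s$ in $\tau(z)h_\alpha(z)$ and $\tau(z)k_\alpha(1/z)$, respectively. On the unit circle $|k_\alpha(1/z)|=|k_\alpha(z)|$. Parseval's identity therefore gives

$$\Big\|\sum_l\tau_lW^l\Big\|^2+\Big\|\sum_l\tau_lV^l\Big\|^2\le2C\sum_l\tau_l^2=2C\Big\langle\sum_l\tau_lW^l,\sum_l\tau_lV^l\Big\rangle. \tag{B2}$$

Set $d^j=\sum_{l\ge j}q^lW^l$, $y^j=\sum_{l\ge j}q^lV^l$, and $b=y^0$. Then

$$\langle d^j,y^l\rangle=\frac{q^{2\max(j,l)}}{1-q^2}. \tag{B3}$$

For $s<j$ we have $d^j(\alpha,s)=0$, while for $s\ge j$,

$$d^j(\alpha,s)=q^jf_{\alpha,s-j},\qquad y^j(\alpha,s)=b(\alpha,s)=q^sk_\alpha(q)>0. \tag{B4}$$

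We now pass to finite dimension. Let β be the restriction of $b$ to the coordinates $s\ge r$, normalized to unit length. Project orthogonally onto the span of β and the $mr$ coordinate vectors with $s<r$, and regard β as the last coordinate vector.

The projection fixes $y^0,\dots,y^r$. It therefore preserves (B3) for $j,l\le r$, and it does not increase the norm of any combination of the $d^j$. Let $X$ and $Y$ have as columns the projections of $d^0,\dots,d^r$ and $y^0,\dots,y^r$. By (B2) and (B3), the interpolation theorem applies and gives $H$ with $HX=Y$.

Let $S_j$ consist of the last coordinate and the coordinates with $j\le s<r$. By (B4), the projected $d^j$ is supported on $S_j$, and its image under $H$ agrees with $b$ there. It is thus the minimizer of ψ on $S_j$. Its last coordinate is positive: for $j<r$ this follows from (4) and (B4), and for $j=r$ from $\langle d^r,b\rangle>0$. For $j<r$, its nonpositive entries in $S_j$ are exactly those with $s=j$.

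Algorithm 1 therefore visits $S_0,\dots,S_r$ and stops. By (B3), $E_j=q^{2j}/(1-q^2)$. ∎

Replacing a pair $(h,k)$ by $(th,k/t)$ with $t>0$ preserves its admissibility and its product. For a suitable $t$, the pair contributes at most $\|h\|_\infty\|k\|_\infty$ to the level, where the norms are maxima on the unit circle. We call this *balancing* the pair.

**Proof of the upper bound in Theorem 4.1(b).** We may assume $C>3$. Take $2/(C-1)<q<1$ and $0<p<q<\sigma<1$. The pairs

$$(h_1,k_1)=\Big(\sigma z-1,\ \frac{z-p}{p(1-\sigma z)}\Big),\qquad(h_2,k_2)=\Big(z,\ \frac1p\Big)$$

are q-admissible, and their products $1-z/p$ and $z/p$ add up to 1. As $p,\sigma\to q$,

$$\|h_1\|_\infty\|k_1\|_\infty+\|h_2\|_\infty\|k_2\|_\infty\ \longrightarrow\ \frac{1+q}q+\frac1q<C .$$

After balancing, Lemma B.1 gives an instance with $2r+1$ variables and $E_r/E_0=q^{2r}$.

Because $h_2(0)=0$, the variable $(2,0)$ is zero in every $d^j$. Removing it leaves the rest of the cycle unchanged and does not increase the condition number. Hence $\rho_{2r}(\kappa)\le q^{2r}$. Take $r=\lfloor n/2\rfloor$ and let $q$ decrease to $2/(C-1)$. ∎

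**Proof of Theorem 4.2(b).** If $\kappa>\kappa_*$, some profile has level at most $C(\kappa)$. Lemma B.1 gives $\rho_n(\kappa)\le q^{2\lfloor(n-1)/m\rfloor}$. ∎

For part (a) we must construct profiles from instances with large loss. We first show that an approximate profile is enough. Call a pair *weakly q-admissible* if (4) holds with non-strict inequalities.

**Lemma B.2.** *Suppose that a finite family of weakly q-admissible pairs has level at most Λ and satisfies $\|\sum_\alpha h_\alpha k_\alpha-1\|_\infty<\epsilon$. Then there is a profile with ratio q and level at most $\Lambda+46\epsilon/q$.*

*Proof.* Replace each pair by $(h_\alpha+\eta z,\ k_\alpha+\eta)$, with $\eta>0$ small. The pairs become admissible, the error remains below ε, and the level is at most $\Lambda+\epsilon$.

Put $R=1+2\epsilon-\sum_\alpha h_\alpha k_\alpha$. By the maximum principle, $|R-2\epsilon|\le\epsilon$ on the closed disc. Add the two pairs

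$$(h',k')=\Big(2z-1,\ R(0)\Big(\frac{4z}{3q}-1\Big)\Big),\qquad(h'',k'')=\Big(z,\ \frac{R-h'k'}z\Big).$$

The function $k''$ is analytic because $h'(0)k'(0)=R(0)$. Both $h'$ and $h''$ satisfy (4). Moreover, $k'(q)=R(0)/3>0$ and

$$q\,k''(q)=R(q)-(2q-1)R(0)/3>0 .$$

So both pairs are admissible. We have $\|h'\|_\infty\|k'\|_\infty\le21\epsilon/q$ and $\|h''\|_\infty\|k''\|_\infty\le24\epsilon/q$.

After the new pairs are balanced, the level is at most $\Lambda+46\epsilon/q$, and the products add up to $1+2\epsilon$. Divide all functions by $\sqrt{1+2\epsilon}$. ∎

The next lemma finds a stretch of the cycle whose two ends carry little weight.

**Lemma B.3.** *Suppose that $\inf_n\rho_n(\kappa)=0$, and let $0<\delta\le1$. There are an instance with condition number at most κ, an index $1\le e\le r$, and a number $q\in[1/C,1)$ such that*

$$\Delta_0+q^{-2e}E_e\le\delta T,\qquad\text{where }T=\sum_{j<e}q^{-2j}\Delta_j .$$

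*Proof.* The cycle from $S_a$ onward is itself the cycle of an instance with condition number at most κ. It thus suffices to find $a<e$ and $q$ with

$$\Delta_a+q^{-2(e-a)}E_e\le\delta\sum_{j=a}^{e-1}q^{-2(j-a)}\Delta_j. \tag{B5}$$

Take an instance with $E_r/E_0$ small, and let $J<r$ be the last index with $E_J\ge4E_r/\delta$. By Lemma A.1,

$$C^{-2(J+1)}E_0\le E_{J+1}<4E_r/\delta,$$

so $J$ can be made arbitrarily large.

*Case 1: $\Delta_a\le\delta E_a/4$ for some $a\le J$.* Take $e=r$. At $q=1$, the left side of (B5) is at most $\delta E_a/2$. The right side is $\delta(E_a-E_r)\ge3\delta E_a/4$. Hence (B5) holds for all $q<1$ close enough to 1.

*Case 2: $\Delta_j>\delta E_j/4$ for all $j\le J$.* Fix an integer $M\ge24/\delta^2$. We claim that, for large $J$, there are $a<e\le J$ with $e-a\ge M$ such that, for $a\le j\le e$, the value $\log E_j$ lies at most 1 below the chord joining $(a,\log E_a)$ and $(e,\log E_e)$.

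Consider the lower convex hull of the points $(j,\log E_j)$, $0\le j\le J$. Its slopes increase and lie in $[-2\log C,0)$. If one of its edges has horizontal length at least $M$, use that edge. Otherwise we can find $\lfloor J/(2M)\rfloor$ consecutive intervals that join vertices of the hull and have lengths in $[M,2M)$. For large $J$, the slope varies by at most $1/(2M)$ within one of these intervals. There the hull is within 1 of its chord, which proves the claim.

Define $q\in[1/C,1)$ by $q^{2(e-a)}=E_e/E_a$. The claim gives $q^{-2(j-a)}E_j\ge E_a/3$ for $a\le j\le e$. The right side of (B5) is therefore at least $M\delta^2E_a/12\ge2E_a$, and the left side is at most $2E_a$. ∎

**Proof of Theorem 4.2(a).** Since $\rho_n$ is nonincreasing in κ, we may assume κ > 1. We show that $\inf_n\rho_n(\kappa)=0$ implies $C_*\le C(\kappa)$.

Let $0<\epsilon\le1$ and apply Lemma B.3 with $\delta=\epsilon^2$. Scale $H$ so that (B1) holds, and set

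$$u(z)=T^{-1/2}\sum_{j<e}(z/q)^jw^j .$$

For each $s<e$ and $i\in N_s$, define

$$h_i(z)=z^su_i(1/z),\qquad k_i(z)=z^{-s}(Hu(z))_i .$$

By (A2), these are polynomials. The vector $Hu(z)$ vanishes on $S_e$, so (A1) gives

$$\sum_ih_i(z)k_i(z)=u(1/z)^THu(z)=1 .$$

On the unit circle $u(1/z)=\overline{u(z)}$. By (B1), the family has level at most $C$.

We make two changes to obtain weak admissibility. First, for $i\in N_s$, add $T^{-1/2}q^{-e}(Hd^e)_i\,z^{e-s}$ to $k_i$. The new function satisfies

$$k_i(q)=T^{-1/2}q^{-s}\Big(\sum_{j=s}^{e-1}v^j_i+(Hd^e)_i\Big)=T^{-1/2}q^{-s}(Hd^s)_i=T^{-1/2}q^{-s}b_i>0 .$$

Second, the coefficient of $z^t$ in $h_i/(1-qz)$ is

$$T^{-1/2}q^{t-s}\,d_i^{\max(s-t,\,0)} .$$

If $s\ge1$, these coefficients have the signs required in (4), by (A2). If $s=0$, then $h_i$ is the nonpositive constant $T^{-1/2}w^0_i$, and we multiply it by $1-qz$. All pairs are now weakly q-admissible.

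Let $\dot h$ and $\dot k$ be the changes made to the vectors $h=(h_i)$ and $k=(k_i)$. On the unit circle, (B1) and Lemma B.3 give

$$\|\dot h\|^2+\|\dot k\|^2\le\frac{\|w^0\|^2+q^{-2e}\|Hd^e\|^2}T\le\frac{2C(\Delta_0+q^{-2e}E_e)}T\le2C\epsilon^2 .$$

The new family therefore has level at most $C(1+\epsilon)^2$. By the Cauchy–Schwarz inequality, its sum of products differs from 1 by at most $2C\epsilon+C\epsilon^2<4C\epsilon$. Since $q\ge1/C$, Lemma B.2 yields

$$C_*\le C(1+\epsilon)^2+184\,C^2\epsilon .$$

Let $\epsilon\to0$. ∎

## Appendix C. Location of the Threshold

We prove the two bounds on $C_*$ in Theorem 4.2(c). The bounds on $\kappa_*$ follow because $C(\kappa)$ is increasing, $C(16.4)<2.149$, and $C(17.3)>2.199$.

**Proof that $C_*\ge2.15$.** Consider a profile with ratio $q$ and level Λ, written as a pair of vector functions $h,k$.

We first reduce to two scalar functions. Since $h(0)^Tk(0)=1$, the unit vector $\nu=h(0)/\|h(0)\|$ is defined, and its entries are nonpositive. Put $a=\nu^Th$ and $c=\nu^Tk$. Then $a(0)>0$, $a(0)c(0)=1$ and $c(q)<0$. By (4),

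$$a(z)=a(0)(1-qz)(1-P_1z-P_2z^2-\cdots),\qquad P_t\ge0 .$$

The components of $h$ and $k$ orthogonal to ν have bilinear product $1-ac$. Hence, on the unit circle,

$$\tfrac12\big(|a|^2+|c|^2\big)+|1-ac|\le\Lambda. \tag{C1}$$

The function $c$ has a zero $p\in(0,q)$. Let $B(z)=(p-z)/(1-pz)$, which has modulus one on the circle. The functions $\tilde a=aB$ and $\tilde c=c/B$ are analytic, satisfy (C1), and have $\tilde a(0)\tilde c(0)=1$. Write

$$\tilde a(z)=\tilde a(0)(1-\sigma z+\omega z^2+\cdots),\qquad\tilde c(z)=\tilde c(0)(1+xz+yz^2+\cdots).$$

We next estimate σ and ω. With $\beta=1/p-p$, we have

$$\frac{(1-qz)(1-z/p)}{1-pz}=1-m_1z+m_2z^2+\cdots,\qquad m_1=q+\beta>1,\quad m_2=\beta(q-p).$$

Here $m_2\le m_1-1$, because $\beta(1-q+p)\ge\beta p=1-p^2\ge1-q$. It follows that

$$\sigma=m_1+P_1\ge1,\qquad\omega=m_2+m_1P_1-P_2\le m_1(\sigma-1)\le\sigma(\sigma-1). \tag{C2}$$

Let

$$G=1-\tilde a\tilde c=(\sigma-x)z+(\sigma x-\omega-y)z^2+\cdots .$$

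The function $(0.3+z)/(1+0.3z)=0.3+0.91z+\cdots$ has modulus one on the circle. The mean of $|G|$ on the circle is therefore at least the coefficient of $z^2$ in the product of $G$ with this function. Averaging (C1), and using Parseval's identity and the arithmetic–geometric mean inequality, we obtain

$$\Lambda\ge\sqrt{(1+\sigma^2)(1+x^2+y^2)}+\max\big\{0,\ 0.91(\sigma-x)+0.3(\sigma x-\omega-y)\big\}. \tag{C3}$$

If σ > 3, then Λ > 3 and we are done. Otherwise (C2) gives $\omega\le3(\sigma-1)$, so $0.91\sigma-0.3\omega\ge0.91$. Set

$$D=1+\sigma^2-(0.91-0.3\sigma)^2-0.09=0.0819+0.546\sigma+0.91\sigma^2 .$$

Since σ ≥ 1, we have $D\ge1.5379>1.24^2$. By the Cauchy–Schwarz inequality, the square root in (C3) is at least $\sqrt D+(0.91-0.3\sigma)x+0.3y$. Therefore

$$\Lambda\ge\sqrt D+0.91\sigma-0.3\omega\ge1.24+0.91=2.15. \qquad\blacksquare$$

**Proof that $C_*\le2.197$.** Let

$$\gamma(z)=0.793+0.22z-0.015z^2+0.002z^3 .$$

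Since $\gamma(1)=1$, the function $K=(1-z\gamma^2)/(1-z)$ is a polynomial. Its exact expression is

$$K(z)=1+0.371151z+0.022231z^2-0.002379z^3+0.001049z^4-0.000056z^5+0.000004z^6 .$$

For $1/2\le q<1$, consider the pairs

$$(h_1,k_1)=\Big(0.9(qz-1),\ \frac{(z-q)K(z)}{0.9\,q(1-qz)}\Big),\qquad(h_2,k_2)=(z\gamma,\ \gamma).$$

The first is weakly q-admissible because $h_1/(1-qz)=-0.9$ and $k_1(q)=0$. The second is q-admissible because $\gamma(q)>0$ and all partial sums of $\sum_t\gamma_tq^{-t}$ are positive. The products add up to $1-(1/q-1)zK(z)$, which tends uniformly to 1 as $q\to1$.

On the unit circle $|k_1|=|K|/(0.9q)$. As $q\to1$, the level therefore tends to $\frac12\max_\vartheta F(\vartheta)$, where, with $z=\exp(\mathrm i\vartheta)$,

$$F(\vartheta)=0.81|1-z|^2+\frac{|K(z)|^2}{0.81}+2|\gamma(z)|^2=F_0+2\sum_{t=1}^6F_t\cos t\vartheta .$$

Direct multiplication gives the following coefficients, each with error less than $10^{-5}$.

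| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $F_t$ | 4.38021 | 0.00059 | 0.00347 | 0.00071 | 0.00127 | −0.00007 | 0.00000 |

Hence $\max F\le F_0+2\sum_{t\ge1}|F_t|<4.394$. Applying Lemma B.2 and letting $q\to1$ gives $C_*\le2.197$. ∎
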